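# Bursts of sensory cues limit the reliability of path integration in a bump attractor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmarks let an animal correct the errors that noise introduces into path integration. In the model of Poll, Nguyen and Kilpatrick, each landmark cue adds a decaying pulse to the velocity input of a bump attractor. We determine how far tuning can improve this feedback in their reduced equation, when errors come from noise alone and cues form a Poisson process. We measure performance by the error variance and by the lifetime, which is the time until the error reaches a given size. Let $Z$ be that size in units of the typical diffusion between cues. No cue-driven feedback has a mean lifetime above $\cosh Z-1$ cue intervals. With additive pulses, every fixed tuning of finite variance has a mean lifetime at most polynomial in $Z$. Suppose the decay time is bounded below and the variance may be $V_0$ times the least attainable by any cue-driven feedback. As $Z,V_0\to\infty$, the logarithm of the best mean lifetime is then asymptotic to $Z\Psi(2V_0\ln V_0/Z)$, where
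$$\Psi(b)=\min_{n=0,1,2,\dots}\left[nb+(n+1)b^{n/(n+1)}\right].$$
Reaching the optimal exponent therefore inflates the variance by a factor of at least $(3-2\sqrt2-o(1))Z/(2\ln Z)$. This tradeoff disappears if each pulse overwrites the previous one. For cosine weights and noise correlations, a fixed decay time and slow motion, the lifetime exponents of both rules also hold, in probability, for the full neural field.

**Keywords** neural field · path integration · sensory feedback · exit time · large deviations

## 1 Introduction

A mammal can keep track of its position by integrating its velocity, but the estimate deteriorates unless it is checked against the environment. Local cues affect the place fields of rats running on a track (Battaglia et al. 2004), and encounters with boundaries correct the drift of grid cells (Hardcastle et al. 2015). In bump attractor models, position is encoded by a localized patch of activity (Zhang 1996), which noise causes to diffuse (Kilpatrick and Ermentrout 2013). A useful correction mechanism should keep the typical error small. It should also make it rare for the error to grow so large that the animal is lost.

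Poll et al. (2016) proposed that each cue adds to the network's velocity input a pulse proportional to the observed error, with strength $\lambda$ and decay time $\tau$. For both periodic and exponentially distributed cue spacings, their simulations found a curve of optimal parameters, roughly $\lambda\propto1/\tau$. That optimum concerns the typical error over a short path. Later models have examined how landmarks are learned (Ocko et al. 2018) and how they recalibrate the integrator (Secer et al. 2025). Here we ask how long the original feedback can keep an animal from getting lost, and what precision it must give up to do so.

The difficulty is that cues arriving close together all report the same error, and each orders a correction of it. A large enough burst of cues therefore amplifies the error. Random amplification is a classical source of power-law tails (Kesten 1973), including in feedback loops (Smith and Bamieh 2019). The closest result we know is due to Rhee et al. (2025). They proved, under nondegeneracy assumptions, that a fixed stable random linear recursion with occasional amplification has a mean exit time that is polynomial in the radius, with an implicitly defined exponent. Optimizing the feedback requires more, since the best gain changes with the noise level. Everett and Paquette (2026) analyzed the second moments of a discrete relative of this loop, momentum descent with sparse updates, but second moments do not determine lifetimes.

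Our main finding is the exact asymptotic tradeoff between variance and log lifetime, optimized over $\lambda$ and over all $\tau$ above a fixed minimum (Result 4). It applies to the reduced equation with weak noise and Poisson cues, as the allowed ratio of variance to its minimum grows. The limit is set by a long gap without cues, followed by $n$ bursts that amplify the error acquired during the gap. The main step of the proof shows that no other arrangement of cues is more damaging, to leading order.

In section 2 we describe the model. Section 3 gives limits that apply to all cue-driven feedback, and section 4 derives the tradeoff. In section 5 we show that overwriting old pulses removes it, and in section 6 we carry the lifetime estimates over to the full neural field.

## 2 Sensory control with randomly timed cues

We use the translation symmetric network of Poll et al. (2016), with cosine weights and cosine noise correlations:
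$$du=\Big[-u+\int_{-\pi}^{\pi}\big(\cos(x-x')+(v+v_c)\sin(x-x')\big)f(u(x',t))\,dx'\Big]dt+\epsilon\,(\cos x\,dW_1+\sin x\,dW_2).\tag{2.1}$$
Here $f$ is the firing rate, $v(t)$ is the animal's velocity, $v_c(t)$ is the control, and $W_1,W_2$ are independent Wiener processes. Let $r$ be the true position minus the position of the bump. Their low-dimensional reduction is
$$dr=-v_c\,dt+\sqrt D\,dW,\qquad r(0)=v_c(0)=0,\tag{2.2}$$
with $D\propto\epsilon^2$. We study (2.2) on the real line, and return to (2.1) in section 6.

The cue times $t_k$ form a Poisson process of rate $\mu$, independent of the noise. Between cues, $\dot v_c=-v_c/\tau$. At a cue, Poll et al. use the *accumulating rule*
$$v_c(t_k^+)=v_c(t_k^-)+\lambda r(t_k).\tag{2.3}$$
We compare it with the *overwriting rule*
$$v_c(t_k^+)=r(t_k)/\tau.\tag{2.4}$$
The latter is the exponential controller of Farokhi and Johansson (2014), who bounded its mean square error under random sampling.

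Fix a tolerance $L\in(0,\pi]$. Our two measures of performance are the normalized variance and the lifetime in mean cue intervals,
$$V=\frac{\mu}{D}\limsup_{t\to\infty}\langle r(t)^2\rangle,\qquad T=\mu\inf\{t:|r(t)|\ge L\}.$$
They depend on three dimensionless parameters,
$$g=\lambda\tau,\qquad m=\mu\tau,\qquad Z=L\sqrt{2\mu/D}.$$
We call $g>0$ the gain. Weak noise corresponds to large $Z$.

From now on we measure time in units of $\tau$ and length in units of $\sqrt{D/(2\mu)}$, and write $w$ for the rescaled control. Between cues,
$$dr=\big(\phi(t)-\kappa(t)w\big)dt+\sqrt{2m}\,\sigma(t)\,dW,\qquad \dot w=-w.\tag{2.5}$$
Cues arrive at rate $m$, and send $w$ to $w+gr$ under (2.3) or to $r$ under (2.4). We have $V=\frac12\limsup\langle r^2\rangle$ and $T=mt_*$, where $t_*$ is the first time that $|r|\ge Z$.

The reduced equation (2.2) is the case $\kappa=\sigma=1$, $\phi=0$. To treat the full field later, we allow any deterministic measurable coefficients with
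$$|\kappa-1|,\ |\sigma-1|,\ |\phi|\le\eta\le1/20.\tag{2.6}$$
All estimates are uniform over such coefficients. Positive constants $c,C$ may change from line to line and may depend on $m$, except in subsection 4.2. The symbol $\sim$ means that a ratio tends to one.

## 3 Analysis of the path integration error

We begin with benchmarks for the reduced equation. We then express the error as a response to past noise, which is the basis of all our lifetime estimates.

### 3.1 Limits on arbitrary cue-driven feedback

Call a feedback *cue-driven* if the total correction applied by time $t$ is determined by the cue times up to $t$ and the errors observed at those cues. The correction may be nonlinear and may jump. From time $t_k$ until the next cue, with $t_0=0$, the error is
$$r(t_k+s)=\sqrt{2m}\,\big(W(t_k+s)-W(t_k)\big)+h_k(s),$$
where the function $h_k$ is known at time $t_k$. Thus $\langle r(t)^2\rangle$ is at least $2m$ times the mean time since the last cue. That mean tends to $1/m$, so $V\ge1$.

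Let $S$ be the exit time of $\sqrt{2m}\,W$ from $(-Z,Z)$. Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its probability under a centered Gaussian law. Applying it at finitely many times and passing to the limit, the conditional probability of surviving the first $s$ time units of a gap is at most $\mathbb P(S>s)$.

Put $p=\int_0^\infty me^{-ms}\,\mathbb P(S>s)\,ds$. Given the past, each gap is survived with probability at most $p$, and contributes at most $p/m$ to the mean exit time. Hence $\langle T\rangle\le p/(1-p)$. Stopping the martingale $e^{-mt}\cosh(\sqrt{2m}\,W)$ at $S$ gives $1-p=\langle e^{-mS}\rangle=1/\cosh Z$.

**Result 1.** *In the reduced equation, every cue-driven feedback satisfies $V\ge1$ and $\langle T\rangle\le\cosh Z-1$.*

Both bounds are equalities if each cue instantly resets the error to zero. This is the resetting process of Evans and Majumdar (2011).

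### 3.2 Variance under the two rules

For the reduced equation with the accumulating rule, the moments $M_1=\langle r^2\rangle$, $M_2=\langle rw\rangle$ and $M_3=\langle w^2\rangle$ satisfy
$$\dot M_1=2m-2M_2,\qquad \dot M_2=mgM_1-M_2-M_3,\qquad \dot M_3=mg^2M_1+2mgM_2-2M_3.$$
The characteristic polynomial is $z^3+3z^2+(2+4mg)z+2mg(2-g)$, a cubic that also appears in Everett and Paquette (2026). By the Routh–Hurwitz criterion the moments converge when $g<2$, and solving for the equilibrium gives
$$V=\frac{1+mg}{g(2-g)}.\tag{3.1}$$
In particular,
$$1/g\le2V,\qquad m\le2V.\tag{3.2}$$

When $g\ge2$, the quantity $\langle(r-w)^2+mgr^2\rangle$ diverges, since its derivative is $mg(g-2)M_1+2m(1+mg)$. If $M_1$ were bounded, the third moment equation and the Cauchy–Schwarz inequality would bound $M_3$ too. Hence $V=\infty$ in this case.

The minimum of (3.1) is $(1+m+\sqrt{1+2m})/2$, attained at $g=2/(1+\sqrt{1+2m})$.

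Under the overwriting rule, $r-w$ is the noise acquired since the last cue. It is uncorrelated with $w$, and its variance tends to $2$. Since $\dot M_3=-2M_3+m\langle(r-w)^2\rangle$, we find
$$V=1+m/2.\tag{3.3}$$
This is smaller than (3.1) for every gain.

### 3.3 Response of the error to past noise

Return to (2.5), and fix a time $t$ and the cue times. We define two functions of the lag $s$, which measures time backward from $t$. Starting from $q(0)=0$ and $y(0)=1$, let
$$q'=\kappa(t-s)\,y-q,\qquad y'=0\tag{3.4}$$
between cues. At a cue, let
$$y\mapsto y-gq\quad\text{(accumulating)},\qquad (q,y)\mapsto(0,\,y-q)\quad\text{(overwriting)}.\tag{3.5}$$
The process $y(t-t')r(t')-q(t-t')w(t')$ is then continuous at cues, and the terms containing $w$ cancel in its differential. Therefore
$$r(t)=y(s)r(t-s)-q(s)w(t-s)+\int_{t-s}^{t}y(t-t')\big[\phi\,dt'+\sqrt{2m}\,\sigma\,dW(t')\big].\tag{3.6}$$

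These equations show how overcorrection arises. After a long gap $q\approx y$, so a burst of $k$ nearly simultaneous accumulating cues multiplies $y$ by about $1-kg$.

Taking $s=t$ in (3.6), we see that $r(t)$ is Gaussian given the cues. If $|y|\le A$ on $[0,t]$, its mean is at most $\eta\int_0^t|y|$ in modulus and its variance is at most $2m(1+\eta)^2A\int_0^t|y|$. For $0<\xi<1$, the exponential Markov inequality with parameter $\xi/A$ gives
$$\mathbb P\big(|r(t)|\ge Z-2\mid\text{cues}\big)\le2\exp\Big[-\frac{\xi(Z-2)}{A}+\xi'\,\frac mA\int_0^t|y|\,ds\Big],\qquad \xi'=\xi^2(1+\eta)^2+\frac\eta m.\tag{3.7}$$

### 3.4 From error tails to lifetimes

Fix $m$, and consider either overwriting or accumulation with $g\le1$. Let $P_Z=\sup_t\mathbb P(|r(t)|\ge Z-2)$. We show that, for large $Z$,
$$\mathbb P(t_*\le t)\le(1+tZ^3)\big(P_Z+Ce^{-Z}\big).\tag{3.8}$$

Before $t_*$ we have $|w|\le Z\Pi$, where $\Pi(t)=\sum_{t_k\le t}e^{-(t-t_k)}$. Campbell's formula gives $\langle e^{\Pi(t)}\rangle\le e^{2m}$. Divide time into windows of length $Z^{-3}$. Except with probability $e^{2m-Z}$, we have $\Pi\le Z$ at the end of a given window, and hence $\Pi\le eZ$ throughout it. In that case the drift moves $r$ by less than one during the part of the window before $t_*$.

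The noise moves $r$ by more than one within the window with probability at most $2e^{-cZ^3}$. Outside these two exceptional events, exit during the window requires $|r|\ge Z-2$ at its start. Summing over windows proves (3.8).

## 4 Overcorrection by bursts of cues

Throughout this section the feedback is the accumulating rule. We first identify a candidate for the logarithm of the lifetime, and then prove matching upper and lower bounds.

### 4.1 The cost of a gap followed by bursts

At small gain, amplifying the error by a factor $a$ takes a burst of about $(a+1)/g$ cues. Such a burst has probability roughly $e^{-(a+1)B}$, with $B=g^{-1}\ln(1/g)$. A gap produces an error $z$ with probability roughly $e^{-z}$. This motivates the definition, for any $Z,B>0$,
$$I(Z,B)=\min_{n=0,1,\dots}\ \min_{a\ge1}\big[Za^{-n}+n(a+1)B\big].\tag{4.1}$$
When $B\le Z$ and $n\ge1$, the inner minimum is at $a^{n+1}=Z/B$. When $B>Z$, the choice $n=0$ is optimal. In both cases,
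$$I(Z,B)=Z\Psi(B/Z),\qquad\Psi(b)=\min_{n\ge0}\big[nb+(n+1)b^{n/(n+1)}\big].\tag{4.2}$$

We need four properties of this function. First, the minimum in (4.1) is attained with $a\le6$. Indeed, if $n\ge1$ and $a>(1+\sqrt2)^2$, the pair $(2n,\sqrt a)$ is cheaper.

Second, for $Z\ge2$,
$$I\ge\min(Z,2B),\qquad I\ge\min\big(\sqrt Z,\tfrac12B\ln Z\big),\qquad I\le\min\big(Z,\,1+3B\lceil\log_2Z\rceil\big).\tag{4.3}$$
The lower bounds follow by separating the cases $n=0$ and $n\ge1$, and the cases $a^n\le\sqrt Z$ and $a^n>\sqrt Z$. The upper bound uses $n=0$ or $a=2$. In particular, $\ln Z=o(I)$ whenever $Z,B\to\infty$.

Third, $\Psi(b)=1$ exactly when $b\ge(1-a^{-n})/(n(a+1))$ for all $n\ge1$ and $a\ge1$. Since $1-a^{-n}\le n(1-a^{-1})$, the right side is largest for $n=1$, where its maximum is at $a=1+\sqrt2$. Thus
$$\Psi(b)=1\iff b\ge3-2\sqrt2.\tag{4.4}$$

Finally,
$$\Psi(b)\sim c_*\,b\ln(1/b)\quad\text{as }b\to0,\qquad c_*=\min_{a>1}\frac{a+1}{\ln a}=3.591\ldots\tag{4.5}$$
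For the lower bound, put $z=n\ln a$ to get $\Psi(b)\ge\min_z(e^{-z}+c_*bz)$. For the upper bound, take the $a$ that defines $c_*$ and $n=\lceil\ln(1/b)/\ln a\rceil$.

### 4.2 Bursts limit the lifetime at every tuning

Let $0<g<2$ and $m,Z>0$ be arbitrary, and let $V$ denote the expression (3.1). Choose $\delta\in(0,1]$, $a\in[1,6]$ and an integer $n\ge0$, and suppose $\eta\le\delta/30$. Set
$$R=\ln(90/\delta),\qquad d=\delta/1320,\qquad k=\lceil(a+1+\delta)/g\rceil,$$
so that $a+1+\delta\le kg\le10$. In order of increasing lag, a *round* consists of an interval of length $R$ with no cues and then a window of length $d$ with exactly $k$ cues.

Suppose a round starts with $|q|\le2|y|$, and rescale so that $y=1$. After the empty interval, (3.4) gives $|q-1|\le\eta+3e^{-R}$. In the window, as long as $|q|\le2$, we have $|y|\le21$ and $|q'|\le44$. It follows that
$$|q-1|\le\eta+3e^{-R}+44d\le\delta/10$$
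throughout the window. At its end, $|y|\ge kg(1-\delta/10)-1\ge a$, and again $|q|\le2|y|$. Starting from $(q,y)=(0,1)$, a sequence of $n$ rounds therefore produces $|y|\ge a^n$.

Put $Z'=Za^{-n}/(1-\eta)$ and $\ell=1+Z'/2$. Divide time into trials of length $t_1=n(R+d)+\ell/m$. Consider the event that a trial, read backward from its end, consists of $n$ rounds and then a gap of length $\ell/m$. Since $k!\le k^k$, this event has probability at least
$$e^{-\ell}\big[e^{-m(R+d)}(md/k)^k\big]^n.$$

Given such cues and the state at the start of the trial, (3.6) shows that the final error is Gaussian with variance at least $2(1-\eta)^2a^{2n}\ell$. This is at least $Z^2/Z'$. Whatever its mean, the error has modulus at least $Z$ with probability at least $ce^{-Z'/2}/(1+\sqrt{Z'})$.

Each trial thus ends outside $(-Z,Z)$ with conditional probability at least
$$p_1=\frac{c\,e^{-Z'}}{1+\sqrt{Z'}}\big[e^{-m(R+d)}(md/k)^k\big]^n,$$
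and so $\langle T\rangle\le mt_1/p_1$. Using $\ln(mt_1)\le\ln\ell+nm(R+d)$, we find
$$\ln\langle T\rangle\le Z'+n\Big[k\ln\frac{k}{md}+2m(R+d)\Big]+C\ln(2+Z).$$
By (3.2), $m\le2V$ and $k\le2V(a+1+\delta)+1\le17V$. Therefore
$$\ln\langle T\rangle\le\frac{Za^{-n}}{1-\eta}+n\Big\{\big[2V(a+1+\delta)+1\big]\ln\Big(2+\frac Vm\Big)+C_\delta V\Big\}+C\ln(2+Z),\tag{4.6}$$
where $C$ is absolute and $C_\delta$ depends only on $\delta$. Taking $\delta=1$, $a=2$ and $n=\lceil\log_2(2+Z)\rceil$ gives a bound with no asymptotic assumptions.

**Result 2.** *There is an absolute constant $C$ such that, in the reduced equation, every tuning of the accumulating rule with finite variance satisfies*
$$\ln\langle T\rangle\le C\,V\ln(2+V/m)\,\ln(2+Z).\tag{4.7}$$

At any fixed decay time, the gain that minimizes the variance thus has an at most polynomial lifetime. Shortening the decay time helps very slowly. To keep $V$ bounded and reach $\ln\langle T\rangle\ge cZ$, one needs $\mu\tau\le\exp(-c'Z/\ln Z)$ for some $c'>0$.

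### 4.3 Amplification by an arbitrary pattern of cues

To show that (4.6) is sharp, we must bound the response for every arrangement of cues. Define
$$\mathcal A(K)=\max\{a^n:\ n=0,1,\dots,\ a\ge1,\ n(a+1)\le K\}.$$
This function is nondecreasing, and
$$1\le\mathcal A(K)\le e^K,\qquad Z/\mathcal A(K)+BK\ge I(Z,B).\tag{4.8}$$

We first study an auxiliary system started from $(X,Y)=(0,1)$. At each of $N$ kicks, $Y\mapsto Y-gX$. Between kicks, $Y$ is constant and $X'=\alpha(s)(\chi(s)Y-X)$, where $\alpha\ge0$ and $0\le\chi\le\gamma$. We claim that
$$|Y|\le\mathcal A(\gamma gN).\tag{4.9}$$

Across the interval preceding each kick, $X$ changes to $c_1X+c_2Y$, with $0\le c_1\le1$ and $0\le c_2\le\gamma(1-c_1)$. These inequalities describe a triangle with vertices $(1,0)$, $(0,0)$ and $(0,\gamma)$. The final value of $Y$ is affine in each pair $(c_1,c_2)$ separately, so its modulus is maximized with every pair at a vertex.

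The three vertices respectively leave $X$ unchanged, set $X=0$, and set $X=\gamma Y$. Kicks have no effect while $X=0$. If $j$ kicks occur between setting $X=\gamma Y$ and the next resetting of $X$, together they multiply $Y$ by $1-j\gamma g$. The extremal value is therefore a product $\prod_i(1-K_i)$, with $K_i\ge0$ and $\sum_iK_i\le\gamma gN$. Discarding the factors with $K_i\le2$ and applying the arithmetic–geometric mean inequality to the rest proves (4.9).

This bound charges for every cue, including the well-spaced ones that reduce the error. To separate those out, divide the lag axis into blocks $[j,j+1)$ and choose an integer $M\ge1$ with $gM\le\eta$. Call the first $M$ cues in each block *ordinary* and the rest *surplus*. Among the first $j$ blocks, let $\nu_j$ be the number that contain a cue, and let $N_j$ be the total number of surplus cues. We will show that
$$|y(s)|\le e^{2\eta}\,\mathcal A(\gamma gN_{j+1})\,e^{-g\nu_j/2}\quad\text{for }j\le s<j+1,\qquad\gamma=1+17\eta<2.\tag{4.10}$$

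We remove the ordinary cues by a Riccati substitution, a classical device for second order equations. Since $y$ is piecewise constant, it suffices to take $s$ that is not the lag of a cue. Define $\zeta$ on $[0,s]$ by $\zeta(s)=0$ and
$$\zeta'=\zeta-\kappa\zeta^2,$$
with a downward jump of size $g$ at each ordinary cue. Read backward from $s$, the function $\zeta$ stays nonnegative, jumps up by $g$, and decays at rate at least $1/2$ as long as $\kappa\zeta\le1/2$. While that condition holds,
$$0\le\zeta\le gM\Big(1+\sum_{i\ge0}e^{-i/2}\Big)\le4\eta.$$
This gives $\kappa\zeta\le0.21$, so the condition holds on all of $[0,s]$.

Now set
$$\psi=\exp\Big(-\int_0^{\,\cdot}\kappa\zeta\Big),\qquad X=\frac q\psi,\qquad Y=\frac{y-\zeta q}{\psi}.$$
Between cues, (3.4) gives
$$Y'=0,\qquad X'=\kappa Y-(1-2\kappa\zeta)X.$$
At an ordinary cue the jumps of $y$ and $\zeta q$ cancel, while at a surplus cue $Y\mapsto Y-gX$. This is the auxiliary system, with kicks at the surplus cues only and
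$$\chi=\frac{\kappa}{1-2\kappa\zeta}\le\frac{1+\eta}{1-8.4\eta}\le\gamma.$$
Hence $|y(s)|=\psi(s)|Y(s)|\le\psi(s)\mathcal A(\gamma gN_{j+1})$.

There are at least $\nu_j$ ordinary cues in $[0,s]$. Integrating the equation for $\zeta$ gives $\int_0^s\zeta\ge g\nu_j-\zeta(0)\ge g\nu_j-4\eta$. Since $\kappa\ge1/2$, we obtain $\psi(s)\le e^{2\eta-g\nu_j/2}$, which proves (4.10).

### 4.4 The lifetime at weak gain

Fix $m$, and let $g\to0$, $gZ\to\infty$ and $\eta\to0$. Put $B=g^{-1}\ln(1/g)$ and $I=I(Z,B)$. By (4.3),
$$1/g=o(I),\qquad\ln Z=o(I),\qquad I=o(g^{-2}\ln Z).\tag{4.11}$$
Enlarge $\eta$ if necessary so that $\eta\ge1/\ln(1/g)$, and choose
$$M=\Big\lfloor\frac1{g\ln(1/g)}\Big\rfloor,\qquad\beta=\ln\frac M{2m}\sim\ln\frac1g.$$
We extend the Poisson process to all positive lags, so that the following estimates do not depend on $t$.

*Surplus cues.* The probability of $M+i$ cues in a block is at most $(m/M)^i$ times the probability of $M$ cues. Given that a block is nonempty, the mean of $e^{\beta\times\text{surplus}}$ is therefore at most $1+m^{M-1}/M!$. This is at most $1+g^4$ for small $g$. Since blocks are independent,
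$$\big\langle e^{\beta N_j}\mid\nu_0,\nu_1,\dots\big\rangle\le e^{g^4j}.\tag{4.12}$$

*Gaps.* Let $\Sigma=m\sum_{j\ge0}e^{-g\nu_j/2}$. The counts $G_i=\#\{j:\nu_j=i\}$ are independent, with $\mathbb P(G_i>l)=e^{-ml}$ for integers $l\ge0$. Each $mG_i$ is thus stochastically smaller than $m$ plus a unit exponential variable. Since $\Sigma=\sum_ie^{-gi/2}mG_i$, for $0<\xi'<1$ we have
$$\ln\langle e^{\xi'\Sigma}\rangle\le\sum_{i\ge0}e^{-gi/2}\Big(m+\frac1{1-\xi'}\Big)\le\frac{C}{g(1-\xi')}.\tag{4.13}$$

*The distant past.* We have $\langle e^{-g\nu_j/2}\rangle=[1-(1-e^{-m})(1-e^{-g/2})]^j$. Together with (4.8), (4.12) and $\gamma g\le\beta$, this shows that the right side of (4.10) has mean at most $Ce^{-cgj}$. Put $H=\lceil g^{-3}\ln Z\rceil$. By Markov's inequality and (4.11), the sum of these right sides over $j\ge H$ exceeds one with probability at most
$$Cg^{-1}Z^{-c/g^2}\le e^{-I}.$$

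Outside this exceptional event, (4.10) gives
$$|y|\le A:=e^{2\eta}\mathcal A(\gamma gN_H),\qquad\frac mA\int_0^t|y|\,ds\le\Sigma+m.$$
Since $\beta/(\gamma g)\sim B$, the second inequality in (4.8) gives, uniformly in $N_H$,
$$\frac{Z-2}{A}+\beta N_H\ge(1-o(1))I.$$

Fix $\xi\in(0,1)$ in (3.7), so that $\xi'\to\xi^2<1$. Averaging over the cues,
$$P_Z\le e^{-I}+2e^m\,e^{-\xi(1-o(1))I}\,\big\langle e^{\xi'\Sigma+\beta N_H}\big\rangle.$$
The variable $\Sigma$ is determined by the $\nu_j$, so (4.12) and (4.13) bound the last average by $Z\exp[C/(g(1-\xi'))]$. This is $e^{o(I)}$ by (4.11). As $\xi<1$ was arbitrary, $P_Z\le e^{-(1-o(1))I}$.

Since $I\le Z$, (3.8) now shows that $T\ge e^{(1-\delta)I}$ with probability tending to one, for every $\delta>0$.

In the other direction, (3.1) gives $V\sim1/(2g)$, so $2V\ln V\sim B$. Using a minimizer of (4.1) with $a\le6$ in (4.6), we get $\ln\langle T\rangle\le(1+\delta+o(1))I$. Markov's inequality gives the corresponding bound in probability.

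**Result 3.** *Consider the accumulating rule with $m$ fixed, $g\to0$ and $gZ\to\infty$. In the reduced equation, and more generally in (2.5) with $\eta\to0$,*
$$\ln\langle T\rangle\sim Z\,\Psi\Big(\frac{\ln(1/g)}{gZ}\Big).\tag{4.14}$$
*The ratio of $\ln T$ to the right side also tends to one in probability.*

The gain may tend to zero arbitrarily slowly, so (4.14) also identifies the power law at small fixed gain. The lower and upper limits of $\ln\langle T\rangle/\ln Z$ as $Z\to\infty$ are both asymptotic to $c_*g^{-1}\ln(1/g)$ as $g\to0$. Otherwise, some sequence with $g\to0$ and $Z\ge e^{1/g}$ would contradict (4.14) and (4.5).

### 4.5 The optimal tradeoff between variance and lifetime

We now optimize over both control parameters in the reduced equation. Fix $m_0>0$, let $Z,V_0\to\infty$, and put $B_0=2V_0\ln V_0$. For all tunings with $m\ge m_0$ and $V\le V_0$, the braces in (4.6) are at most $(1+\delta+o(1))(a+1)B_0$. Choosing a minimizer of $I(Z,B_0)$, and recalling that $\ln Z=o(I(Z,B_0))$, we obtain uniformly over these tunings
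$$\ln\langle T\rangle\le(1+o(1))\,I(Z,B_0).$$

To attain this bound, take $m=m_0$ and $V_1=\min(V_0,Z/\sqrt{\ln Z})$. Let $g$ be the smaller root of $V=V_1$ in (3.1). Then $g\sim1/(2V_1)\to0$ and $gZ\to\infty$, so Result 3 gives $\ln\langle T\rangle\sim I(Z,2V_1\ln V_1)$. This equals $I(Z,B_0)$ for large $Z$, because either $V_1=V_0$ or both expressions equal $Z$.

**Result 4.** *Fix $m_0>0$, and let $Z$ and $V_0$ tend to infinity at any relative rate. For the accumulating rule in the reduced equation,*
$$\sup_{\lambda,\tau:\ \mu\tau\ge m_0,\ V\le V_0}\ln\langle T\rangle\ \sim\ Z\,\Psi\Big(\frac{2V_0\ln V_0}{Z}\Big).\tag{4.15}$$
*By (4.4), this supremum is asymptotic to the limit $Z$ set by Result 1 if and only if*
$$V_0\ge\big(3-2\sqrt2-o(1)\big)\frac{Z}{2\ln Z}.$$

In the original units, with $\mu$ and $L$ fixed, the optimal lifetime exponent requires a mean square error of order at least $\sqrt D/\ln(1/D)$. The tuning that minimizes the variance has a mean square error of order $D$.

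## 5 Removing the tradeoff by overwriting old corrections

We next show that the tradeoff is caused by the accumulation of pulses, and can be avoided at any fixed decay time. Fix $m$ and use the rule (2.4).

Each gap in the lag variable now begins with $q=0$. A gap of length $\Gamma$ and the cue that ends it multiply $y$ by $1-\bar\kappa(1-e^{-\Gamma})$, where $|\bar\kappa-1|\le\eta$. The modulus of this factor is at most
$$1-(1-\eta)(1-e^{-\Gamma})\le e^{-\min(\Gamma,1)/2}.$$
In particular $|y|\le1$, whatever the cue times.

Extend the cues to all lags, and group the gaps into runs $i=0,1,\dots$, each ending with its first gap longer than one. Run $i$ begins with $|y|\le e^{-i/2}$. Its short gaps contribute at most $e^{-i/2}\int_0^\infty e^{-(s-1)/2}ds\le4e^{-i/2}$ to $\int|y|$. Its final gap has length $1+E_i/m$, where the $E_i$ are independent unit exponential variables. Hence
$$m\int_0^t|y|\,ds\le\sum_{i\ge0}e^{-i/2}(5m+E_i).$$
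Taking $A=1$ in (3.7) and averaging, we find for $\xi'<1$ that
$$P_Z\le Ce^{-\xi Z}\prod_{i\ge0}\big(1-\xi'e^{-i/2}\big)^{-1}\le\frac{Ce^{-\xi Z}}{1-\xi'}.\tag{5.1}$$

When $\eta=0$, the choice $\xi=1-1/Z$ gives $P_Z\le CZe^{-Z}$. By (3.8), $t_*\ge cZ^{-4}e^Z$ with probability at least $1/2$.

When $\eta\to0$, we fix $\xi$ arbitrarily close to one and obtain $\ln T\ge(1-o(1))Z$ in probability. The reverse inequality follows from the trial argument of subsection 4.2 with $n=0$. That case uses only a gap without cues, so it applies to either rule.

**Result 5.** *Fix $m>0$. In the reduced equation, the overwriting rule has $V=1+m/2$ and, for large $Z$,*
$$cZ^{-4}e^Z\le\langle T\rangle\le\cosh Z-1.$$
*In (2.5) with $Z\to\infty$ and $\eta\to0$, it has $\ln T/Z\to1$ in probability.*

## 6 Lifetimes in the full neural field

The reduction (2.2) is perturbative, so its validity for rare events needs to be checked. We use the standard fact that cosine weights confine (2.1) to its first Fourier modes. Let
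$$G(\rho)=\int_{-\pi}^{\pi}\cos x\,f(\rho\cos x)\,dx.$$
Assume there is a stable bump amplitude $\rho_*>0$, meaning that $G$ is continuously differentiable near $\rho_*$, with $G(\rho_*)=\rho_*$ and $G'(\rho_*)<1$. For a Heaviside firing rate with threshold $\theta\in[0,1)$, this holds with $\rho_*=\sqrt{1+\theta}+\sqrt{1-\theta}$.

Start from $u=\rho_*\cos x$ with no error or control. Let the velocity be deterministic with $\sup_t|v(t)|=O(\epsilon)$, which is the scaling under which Poll et al. derived their reduction. Fix $\mu,\tau,L$, set $D=\epsilon^2/\rho_*^2$, and let $\epsilon\to0$, so that $Z\propto1/\epsilon$. We also count the animal as lost if the amplitude leaves a small fixed neighborhood of $\rho_*$.

The solution has the form $u=\rho\cos(x-\Delta)$. In the original units, Itô's formula gives
$$d\rho=\Big[G(\rho)-\rho+\frac{\epsilon^2}{2\rho}\Big]dt+\epsilon\,dW_\rho,\qquad d\Delta=(v+v_c)\frac{G(\rho)}\rho\,dt+\frac\epsilon\rho\,dW_\Delta.$$
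The increments of $W_\rho,W_\Delta$ are rotations of those of $W_1,W_2$. Apply Lévy's characterization in the filtration that contains all cue times from the outset. It shows that $W_\rho$ and $W_\Delta$ are Wiener processes independent of each other and of the cues.

The amplitude is determined by $W_\rho$ alone. Given $W_\rho$, the rescaled error therefore solves (2.5) exactly, with
$$\kappa=G(\rho)/\rho,\qquad\sigma=\rho_*/\rho,\qquad\phi=\tau\sqrt{2\mu/D}\;v\,(1-\kappa).$$
As long as $|\rho-\rho_*|\le Z^{-1/4}$, these coefficients satisfy (2.6) with $\eta=O(Z^{-1/4})$.

It remains to show that the amplitude stays in this range for long enough. Write $z=\rho-\rho_*$, and choose $c_0>0$ such that $z(G(\rho)-\rho)\le-2c_0z^2$ near $\rho_*$. There, the generator of $\rho$ applied to $h=\exp(c_0z^2/\epsilon^2)$ is at most
$$h\,\big(C-2c_0^2z^2/\epsilon^2\big),$$
which is bounded above independently of $\epsilon$. By Dynkin's formula, $|z|$ reaches $Z^{-1/4}$ before time $e^{2Z}$ with probability at most
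$$(1+Ce^{2Z})\,e^{-cZ^{3/2}}\to0.$$

If $|z|$ does reach $Z^{-1/4}$, continue (2.5) with $\kappa=\sigma=1$ and $\phi=0$. The bound (4.6) and Results 3 and 5 apply to this process conditionally on $W_\rho$, uniformly in that path. Its lifetime is at most $e^{3Z/2}$ with probability tending to one, so it coincides with the lifetime of the field with probability tending to one.

**Result 6.** *Under the assumptions of this section, the lifetime in the neural field (2.1) has the following properties as $\epsilon\to0$.*

1. *For the accumulating rule with fixed $g\in(0,2)$, there is a constant $C$ such that $\mathbb P(T\le Z^C)\to1$.*
2. *For the accumulating rule with $g\to0$ and $gZ\to\infty$, the ratio of $\ln T$ to the right side of (4.14) tends to one in probability.*
3. *For the overwriting rule, $\ln T/Z\to1$ in probability.*

## 7 Discussion

We have determined how far tuning can improve the feedback of Poll et al. (2016) under weak noise and Poisson cues. Their optimum balances the benefit of recent cues against the harm done by outdated ones. Over long times, a further constraint comes from several cues ordering the same correction. When the decay time is bounded below, the accumulating rule must give up either a variance of optimal order or the optimal lifetime exponent, and (4.15) gives the exchange rate.

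The overwriting rule achieves both. It can be written as $v_c\mapsto v_c+(r-\tau v_c)/\tau$, where $\tau v_c$ is the displacement already ordered but not yet carried out. A circuit could implement it by subtracting a copy of its outgoing control signal from the sensory error. The two rules also make different predictions. After a displacement, $k$ closely spaced cues order a total correction proportional to $k$ under accumulation, and a correction nearly independent of $k$ under overwriting.

The sharp formulas are leading-order asymptotics, and we have not assessed their accuracy at moderate noise. They also depend on the ability of Poisson cues to cluster. If cues have a fixed minimum spacing and the gain is small enough, there are no surplus cues, and (4.10) rules out significant amplification. At gains near one, however, the required bursts are small: four nearly simultaneous cues roughly triple the error.

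We have left out synaptic heterogeneity, which makes the error equation nonlinear, and our analysis of the full field is restricted to cosine weights and slow motion. It remains open how heterogeneity, faster motion or two-dimensional environments change the function $\Psi$.
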